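\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\J}{\mathcal J}
\newcommand{\Val}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

\title{Simultaneous tracking of phase and thermal displacement\\
in a Caginalp system with thermal memory\\ and double obstacle potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
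\noindent
We study a three-dimensional Caginalp system with thermal memory and the
quadratic double obstacle potential, in which one distributed heat source has to
track two targets, one for the phase and one for the thermal displacement. As the
displacement determines the phase, the targets are in general incompatible. We
show that both can nevertheless be tracked with arbitrary accuracy in the mean
square, and we find the exact order of the optimal cost. The targets are assumed
to match the initial data, the displacement target to be regular, and the phase
target to be generated by a bounded temperature and to have a suitably thin zero
set. Let $\ell$ be the weight of the control and $M$ its pointwise bound. If the
temperature itself is not tracked, the optimal cost for incompatible targets is
of order $\ell^{1/4}+M^{-2/3}$ when the displacement target is nowhere colder
than the phase target requires, and of order $\ell^{1/4}+M^{-1/2}$ otherwise.
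Uniform tracking is possible in the first case and impossible in the second. In
the second case, for a nonnegative initial phase, accurate tracking forces the
phase onto the obstacle in regions where its target stays away from it.

\medskip\noindent{\bf Keywords:} phase field model, thermal displacement, double
obstacle potential, optimal control, cheap control, sharp rates

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 35K55, 35K85, 49J20, 49J40, 93C20
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$
and outward normal derivative $\dn$. We fix $T>0$, put $Q:=\Omega\times(0,T)$ and
$\Sigma:=\Gamma\times(0,T)$, and examine the optimal value of the following problem.

\medskip\noindent{\bf (CP)}\quad Minimize
\begin{equation}\label{cost}
\J(u):=\frac{k_1}2\int_Q|\ph-\ph_Q|^2+\frac{k_3}2\int_Q|w-w_Q|^2
+\frac{k_5}2\int_Q|\dt w-\dt w_Q|^2+\ell\int_Q|u|^2
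\end{equation}
over all $u\in L^\infty(Q)$ with $|u|\le M$, where $M=\infty$ is allowed, subject to
\begin{alignat}{2}
&\dt\ph-\Delta\ph+\xi=\lambda\,(2\theta_c-\dt w)\,\ph,\quad
\xi\in\partial I_{[-1,1]}(\ph)\qquad&&\text{in }Q,\label{s1}\\
&\dtt w-\Delta(\alpha\dt w+\beta w)-2k\,\ph\,\dt\ph=u&&\text{in }Q,\label{s2}\\
&\dn\ph=\dn(\alpha\dt w+\beta w)=0&&\text{on }\Sigma,\label{s3}\\
&\ph(0)=\ph_0,\quad w(0)=w_0,\quad\dt w(0)=v_0&&\text{in }\Omega.\label{s4}
\end{alignat}
Here $\lambda:=2k/\theta_c^2$, and $I_{[-1,1]}$ is the indicator function of
$[-1,1]$. We denote the infimum in {\bf (CP)} by $\Val(k_5,\ell,M)$.

The system \eqref{s1}--\eqref{s4} was derived by Colli, Signori and Sprekels
\cite{CSS}. It combines Caginalp's model \cite{Cag} with the heat flux law of
Green and Naghdi \cite{GN}. Its unknowns are the phase $\ph$ and the thermal
displacement $w$, whose time derivative is the temperature. Problem {\bf (CP)} is
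the one considered by Colli, Gilardi, Signori and Sprekels \cite{CGSS}, written
for the double obstacle potential $I_{[-1,1]}(r)+k(1-r^2)$, with symmetric control
bounds and without terminal terms. We keep their numbering of the weights. In
\cite{CGSS}, existence of minimizers and first-order conditions are obtained by
the deep quench approximation.

The functional \eqref{cost} prescribes two functions on $Q$, although there is
only one control. In fact, \eqref{s1} determines $\ph$ once $w$ is known. Let
$\ph^*$ be the phase that belongs to $w=w_Q$, and call the targets
\emph{incompatible} if $\ph_Q\ne\ph^*$. We ask \emph{how well incompatible targets
can be tracked when the control becomes cheap}, that is, as $k_5,\ell\to0$ and
$M\to\infty$. One would expect a positive cost to remain. It turns out that the
cost tends to zero.

To describe the rate, let $Q^\circ:=\{(x,t)\in Q:\ 0<|\ph_Q(x,t)|<1\}$. In
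$Q^\circ$, equation \eqref{s1} can be solved for the temperature that the phase
target requires, namely
\[
\theta_Q:=2\theta_c-\frac{\dt\ph_Q-\Delta\ph_Q}{\lambda\,\ph_Q}.
\]
The answer depends on whether the inequality
\begin{equation}\label{T}
\dt w_Q\ge\theta_Q\quad\text{a.e.\ in }Q^\circ
\end{equation}
holds. Suppose that the targets are incompatible and match the initial data, that
$w_Q$ is regular, and that $\ph_Q$ is generated by some bounded temperature (see
{\bf (A1)}--{\bf (A4)} below). The target $\ph_Q$ may change sign and contain pure
phases, with arbitrary free boundaries. We prove in Theorem~\ref{main} that
\begin{equation}\label{law}
\Val(k_5,\ell,M)\asymp
\begin{cases}
k_5^{1/2}+\ell^{1/4}+M^{-2/3}&\text{if \eqref{T} holds},\\[1mm]
k_5^{1/2}+\ell^{1/4}+M^{-1/2}&\text{if \eqref{T} fails},
\end{cases}
\end{equation}
uniformly for $k_5,\ell\in[0,1]$ and large $M$. For the upper bound in the second
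line we also assume that $\ln|\ph_Q|\in L^{18}(Q)$. This is true, for instance, if
$\nabla\ph_Q\neq0$ at every zero of $\ph_Q$ in $\overline Q$.

The two cases also differ qualitatively. Tracking in the maximum norm is possible
if and only if \eqref{T} holds (Corollary~\ref{cor}). If \eqref{T} fails and
$\ph_0\ge0$, then accurate tracking must use the obstacle: the multiplier $\xi$
keeps a positive mass wherever \eqref{T} is violated, although $|\ph_Q|<1$ there
(Theorem~\ref{contact}). Thus, for cheap controls, the nonsmoothness treated in
\cite{CGSS} cannot be avoided by keeping the target away from the pure phases.

To our knowledge, this question has not been studied for phase field systems. The
controllability results with one control in \cite{ABDK,GP} concern the state at
the final time, as do the results on multiplicative controls in \cite{CFK,DPU}.
The sliding mode results of \cite{CM}, for a related system with thermal memory,
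enforce one relation between the unknowns at a time. For linear systems, a
vanishing cheap control cost requires at least as many inputs as outputs
\cite{KS}; see \cite{SBKM} for cheap control of nonlinear systems in finite
dimensions. On the other hand, nonholonomic systems can follow nonadmissible curves
by means of oscillating inputs \cite{Liu}, and \eqref{law} is an effect of this kind.

If \eqref{T} holds, we add a small and rapid oscillation to $w_Q$. Conjugating the
heat operator with $e^b$ then produces the nonnegative potential $|\nabla b|^2$.
This device is known from bilinear control \cite{DN,DPU}. If \eqref{T} fails, we
use sparse pulses, each of which cools a small ball until the phase reaches the
obstacle and then reheats it by the same amount. The displacement returns to its
previous value, but the phase does not, as in the stop operator of hysteresis
theory \cite{BS}. Many small sinks then act like a distributed one, as in
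\cite{CiMu}. The pulses are selected by a sampled sign feedback.

Section~2 contains the assumptions and two lemmas on the state system. The lower
bounds are proved in Section~3, and the two constructions are given in Sections~4
and~5. The main results are collected in Section~6.

We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\dn v=0\}$ and
$X:=\{v\in W:\Delta v\in L^\infty(\Omega)\}$. The symbol $\|\cdot\|_p$ denotes the
$L^p$ norm over the domain of the function, which is $Q$ in most cases. The
positive constants $C,c$ may change from line to line. They may depend on
$\Omega$, $T$, the constants in {\bf (A1)}, the initial data and the targets, but
not on $k_5,\ell,M$ or the control. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Properties of the state system}

We assume throughout:
\begin{itemize}
\item[\bf(A1)] $\alpha,\beta,\theta_c,k,k_1,k_3$ are positive constants.
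\item[\bf(A2)] $\ph_0,w_0,v_0\in X$ and $|\ph_0|\le1$.
\item[\bf(A3)] $w_Q\in H^2(0,T;H)\cap H^1(0,T;W)$, \ $\dtt w_Q,\Delta\dt w_Q\in L^\infty(Q)$,
\ $w_Q(0)=w_0$, and $\dt w_Q(0)=v_0$.
\item[\bf(A4)] $\ph_Q\in H^1(0,T;H)\cap L^2(0,T;W)$, \ $\ph_Q(0)=\ph_0$, \ $|\ph_Q|\le1$,
and $|\dt\ph_Q-\Delta\ph_Q|\le C|\ph_Q|$ a.e.\ in $Q$.
\end{itemize}
Condition {\bf (A4)} says precisely that $\ph_Q$ solves \eqref{s1} for some bounded
temperature. By parabolic $L^p$ theory \cite{LSU}, $\ph_Q\in W^{2,1}_p(Q)$ for all
$p<\infty$. In particular, $Q^\circ$ is open, and
\begin{equation}\label{regQ}
\|\ph_Q(t)\|_{C^{1,2/3}(\overline\Omega)}\le C,\qquad
|\ph_Q(x,t)-\ph_Q(x,t')|\le C|t-t'|^{5/6}.
\end{equation}

We use the following classical bounds for the Neumann heat semigroup $e^{t\Delta}$
and its kernel $G$, valid for $t>0$ in any bounded interval \cite{Dav,CK,Lun}:
\begin{gather}
c\,t^{-3/2}e^{-C|x-x'|^2/t}\le G(t,x,x')\le C\,t^{-3/2}e^{-c|x-x'|^2/t},\label{gauss}\\
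t^{1/2}\|\nabla e^{t\Delta}v\|_\infty+t^2\|\Delta^2e^{t\Delta}v\|_\infty\le C\|v\|_\infty.
\label{analytic}
\end{gather}

By \cite[Thms.~2.1 and 2.2]{CSS}, for every $u\in L^2(Q)$ the system
\eqref{s1}--\eqref{s4} has a unique weak solution with
$\ph\in H^1(0,T;H)\cap L^2(0,T;W)$, $\xi\in L^2(Q)$ and
$w\in H^2(0,T;V^*)\cap H^1(0,T;V)$. With any such solution we associate
\[
y:=\ph-\ph_Q,\qquad\zeta:=\lambda(w_Q-w),\qquad
\mu_Q:=\lambda(2\theta_c-\dt w_Q),\qquad\mu:=\mu_Q+\dt\zeta.
\]
Since $\dt\ph=\Delta\ph=0$ a.e.\ in $\{|\ph|=1\}$, equation \eqref{s1} gives
\begin{equation}\label{phase}
\dt\ph-\Delta\ph+\xi=\mu\ph,\qquad\xi=\mu\,\ph\,\one_{\{|\ph|=1\}},\qquad|\xi|\le\mu^+.
\end{equation}
We also put $g:=\lambda(\dt w_Q-\theta_Q)\in L^\infty(Q^\circ)$. Then \eqref{T} means
that $g\ge0$, and
\begin{equation}\label{target}
\dt\ph_Q-\Delta\ph_Q=(\mu_Q+g)\ph_Q\quad\text{in }Q^\circ.
\end{equation}

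Our first lemma allows us to prescribe $\zeta$ instead of $u$.

\begin{lemma}\label{prescribe}
Let $\zeta\in C^\infty(\overline Q)$ satisfy $\dn\zeta=0$, $\zeta(0)=\dt\zeta(0)=0$, and
\[
|\dt\zeta|\le N,\qquad|\dtt\zeta|+|\Delta\dt\zeta|\le N^2
\]
for some $N\ge1$. Then $w=w_Q-\zeta/\lambda$ is the displacement of a control $u$ with
\[
\|u\|_\infty\le CN^2,\qquad
\|u\|_2\le C\bigl(1+\|\dtt\zeta\|_2+\|\Delta\dt\zeta\|_2\bigr).
\]
\end{lemma}

\begin{proof}
We solve the variational inequality \eqref{s1} with this $w$ and define $u$ by
\eqref{s2}. Only the term containing $\dt\ph$ has to be estimated. As
$|\dt\ph-\Delta\ph|\le|\mu|$, we have $\|\dt\ph\|_p\le C(1+\|\mu\|_p)$ for $p=2,3$.
This gives the $L^2$ bound.

The difference quotient $D:=(\ph(\cdot+s)-\ph)/s$ satisfies $\|D\|_3\le CN$ and
$|D(0)|\le\|\Delta\ph_0\|_\infty+\|\mu\|_\infty\le CN$. By monotonicity and Kato's
inequality,
\[
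\dt|D|-\Delta|D|\le CN|D|+CN^2.
\]
The right-hand side has $L^3$ norm at most $CN^2$. Since $3>5/2$, it follows that
$|D|\le CN^2$, uniformly in $s$.
\end{proof}

The second lemma is an interpolation estimate of Landau--Kolmogorov type.

\begin{lemma}\label{split}
For every $u\in L^\infty(Q)$ and $s\in(0,T]$ there are $f_1,f_2\ge0$ with
\[
|\dt\zeta|\le f_1+f_2,\qquad\|f_1\|_p\le Cs\|u\|_p\ \ (p=2,\infty),\qquad
\|f_2\|_2\le C\bigl(1+s^{-1}\|\zeta\|_2\bigr).
\]
\end{lemma}

\begin{proof}
Let $a(t):=\int_0^te^{\alpha(t-r)\Delta}u(r)\,dr$. The function $z:=\dt w-a-k\ph^2$
is a weak solution of
\[
\dt z-\alpha\Delta z=\Delta(\alpha k\ph^2+\beta w).
\]
Expansion in Neumann eigenfunctions and Young's convolution inequality give
$\|z\|_2\le C(1+\|w\|_2)$. Hence $\dt\zeta=-\lambda a+a_0$ with
$\|a_0\|_2\le C(1+\|\zeta\|_2)$.

Divide $(0,T)$ into equal intervals $I$ with $s/2\le|I|\le s$. For $t\in I$, let
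$f(x,t)$ be the distance in $C^0(\overline I)$ from $a(x,\cdot)$ to the affine
functions. Then $\|f\|_2\le s\|\dt a\|_2\le Cs\|u\|_2$. Next, let $t_0:=\inf I$. The
times $r>t_0-s$ contribute at most $2s\|u\|_\infty$ to $a$ on $I$. By
\eqref{analytic}, the remaining part of $a$ has a second time derivative bounded by
$C\|u\|_\infty/s$ on $I$. Thus $f\le Cs\|u\|_\infty$.

An affine function on $I$ is bounded by a constant times its integrals against two
suitable functions $\omega_1,\omega_2\in C_c^1(I)$ with $|\omega_i|\le C/s$ and
$|\omega_i'|\le C/s^2$. Since
$\lambda\int_Ia\,\omega_i=\int_I(\zeta\omega_i'+a_0\omega_i)$, we obtain on $I$
\[
|\dt\zeta|\le Cf+|a_0|+\frac Cs\int_I\bigl(s^{-1}|\zeta|+|a_0|\bigr)\,dt .
\]
We take the first term as $f_1$ and the sum of the other two as $f_2$.
\end{proof}

\section{Lower bounds for the cost}

In this section, $k_5,\ell\in[0,1]$, $M\ge1$, and $u$ is any admissible control. We
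write $\J=\J(u)$ and note that $\|y\|_2^2+\|\zeta\|_2^2\le C\J$. In proving the lower
bounds we may assume that $\J$ is smaller than any fixed positive constant.

\begin{proposition}\label{low1}
If $\ph_Q\ne\ph^*$, then $\J\ge c\,(k_5^{1/2}+\ell^{1/4}+M^{-2/3})$.
\end{proposition}

\begin{proof}
Let $\omega(t):=(T-t)\exp(-2\|\mu_Q\|_\infty t)$. We test the difference of the
equations for $\ph$ and $\ph^*$ by $\omega(\ph-\ph^*)$. By monotonicity,
\[
c\,\|\ph-\ph^*\|_2^2\le\int_Q\omega\,\dt\zeta\,\ph(\ph-\ph^*)
\le\int_Q\omega\,\dt\zeta\,\ph_Q(\ph_Q-\ph^*)+C\|y\|_2\|\dt\zeta\|_2 .
\]
Since $\zeta(0)=0$ and $\omega(T)=0$, integration by parts bounds the last integral by
$C\|\zeta\|_2$. As $\|\ph_Q-\ph^*\|_2>0$ and $\J$ is small, we infer that
\[
\J^{1/2}\,\|\dt\zeta\|_2\ge c .
\]
Together with $k_5\|\dt\zeta\|_2^2\le2\J$, this gives $\J\ge c\,k_5^{1/2}$. By
Lemma~\ref{split} and the smallness of $\J$, it also gives
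\[
s\,\J^{1/2}\|u\|_2+s^{-1}\J\ge c\qquad\text{for all }s\in(0,T].
\]
If $\ell>0$, we use $\|u\|_2^2\le\J/\ell$ and $s=T\ell^{1/4}$ to get $\J\ge c\,\ell^{1/4}$.
If $M<\infty$, we use $\|u\|_2\le CM$ and $s=TM^{-2/3}$ to get $\J\ge cM^{-2/3}$.
\end{proof}

The next lemma shows that a violation of \eqref{T} requires phase errors of order one.

\begin{lemma}\label{entropy}
If \eqref{T} fails, there is some $\delta>0$ such that every state satisfies
\[
\|y\|_2+\|\zeta\|_2+\int_{\{|y|\ge\delta\}}\bigl(1+|\dt\zeta|\bigr)\ge c .
\]
\end{lemma}

\begin{proof}
Choose $0\le\eta\in C_c^\infty(Q^\circ)$ with $\int_Qg\eta<0$. By the symmetry
$\ph\mapsto-\ph$, we may assume that $2\delta\le\ph_Q\le1-2\delta$ on
$\operatorname{supp}\eta$. Define $\Phi,\mathcal L$ on $[-1,1]$ by
\[
\Phi'(r)=1/\max\{r,\delta\},\qquad\mathcal L''=-(\Phi')^2,\qquad
\Phi=\mathcal L=\ln\ \text{ on }[\delta,1].
\]
Then \eqref{phase} and \eqref{target} give, on $\operatorname{supp}\eta$,
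\begin{align*}
(\dt-\Delta)\mathcal L(\ph)&=|\nabla\Phi(\ph)|^2+\mu\,\ph\,\mathcal L'(\ph)\one_{\{|\ph|<1\}},\\
(\dt-\Delta)\mathcal L(\ph_Q)&=|\nabla\Phi(\ph_Q)|^2+\mu_Q+g .
\end{align*}
The factor multiplying $\mu$ is bounded and equals one where $|y|<\delta$. We subtract
the two identities, test by $\eta$, and use the Lipschitz continuity of $\mathcal L$:
\[
\int_Qg\eta\ge\int_Q\eta\bigl(|\nabla\Phi(\ph)|^2-|\nabla\Phi(\ph_Q)|^2\bigr)
-C\|y\|_2-C\|\zeta\|_2-C\int_{\{|y|\ge\delta\}}|\mu| .
\]
By convexity, the first integral on the right is at least
\[
-2\int_Q\operatorname{div}\bigl(\eta\nabla\ln\ph_Q\bigr)\bigl(\Phi(\ph)-\Phi(\ph_Q)\bigr)
\ge-C\|y\|_2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{low2}
If \eqref{T} fails, then $\J\ge c\,(k_5^{1/2}+\ell^{1/4}+M^{-1/2})$.
\end{proposition}

\begin{proof}
By \eqref{target} we have $\ph_Q\ne\ph^*$, so Proposition~\ref{low1} applies. Let
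$M<\infty$. The set $S:=\{|y|\ge\delta\}$ has measure $|S|\le C\J$.
Lemma~\ref{split} with $s=TM^{-1/2}$ yields
\[
\int_S|\dt\zeta|\le CM^{1/2}|S|+C|S|^{1/2}\bigl(1+M^{1/2}\|\zeta\|_2\bigr)
\le CM^{1/2}\J+C\J^{1/2}.
\]
As $\J$ is small, Lemma~\ref{entropy} gives $M^{1/2}\J\ge c$.
\end{proof}

\section{Tracking by oscillating temperatures}

Both constructions use the following partition. For small $h>0$, let $E_j$ be the
open cubes of the grid $h\mathbb Z^3$ that lie in $\Omega$, with centers $x_j$. Let
$\Omega_j$ be the set of points of $\Omega$ whose nearest center is $x_j$. Up to null
sets, the $\Omega_j$ partition $\Omega$, and $E_j\subset\Omega_j\subset B(x_j,Ch)$.

We also need an identity. Let $Y\in C_c^\infty(Q)$ and $b:=\dt Y$, and let
$\zeta=\dt Y-\Delta Y$ up to an additive constant. Then $\dt\zeta=\dt b-\Delta b$, so
$\tilde\ph:=e^{-b}\ph$ satisfies
\begin{equation}\label{conj}
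\dt\tilde\ph-\Delta\tilde\ph+e^{-b}\xi
=\bigl(\mu_Q+|\nabla b|^2\bigr)\tilde\ph+2\nabla b\cdot\nabla\tilde\ph .
\end{equation}
Fix $\chi\in C_c^\infty((-\frac12,\frac12)^3)$ and $\tau\in C_c^\infty(0,1)$ with
$\int|\nabla\chi|^2=\int|\tau'|^2=1$. A \emph{ripple} of size $\eps$ and amplitude $a$
is a translate of
\[
Y(x,t)=a\,\eps^3\chi(x/\eps)\,\tau(t/\eps^2).
\]
The corresponding functions $b$ and $\zeta$ satisfy $\iint|\nabla b|^2=a^2\eps^5$ and
\begin{equation}\label{ripple}
\eps^{-1}\bigl(|b|+|\zeta|\bigr)+|\nabla b|+\eps|\dt\zeta|
+\eps^3\bigl(|\dtt\zeta|+|\Delta\dt\zeta|\bigr)\le Ca .
\end{equation}

\begin{proposition}\label{up1}
Suppose that \eqref{T} holds. For every small $\eps>0$ with $T/\eps^2\in\mathbb N$ there
is a control such that
\[
\|y\|_\infty+\|\zeta\|_\infty\le C\eps,\qquad\|\dt\zeta\|_\infty\le C\eps^{-1},\qquad
\|u\|_\infty\le C\eps^{-3}.
\]
\end{proposition}

\begin{proof}
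We extend $g$ by $\mu_Q^-$ on $\{|\ph_Q|=1\}$ and by zero on $\{\ph_Q=0\}$. Then
$0\le g\le C$ in $Q$, and
\[
\dt\ph_Q-\Delta\ph_Q+\xi_Q=(\mu_Q+g)\ph_Q,\qquad
\xi_Q:=\mu_Q^+\ph_Q\one_{\{|\ph_Q|=1\}}\in\partial I_{[-1,1]}(\ph_Q).
\]
Take $h=\eps$ and $I_n:=(n\eps^2,(n+1)\eps^2)$. In each $E_j\times I_n$ we place a
ripple whose amplitude is given by $a_{jn}^2\eps^5=\int_{\Omega_j\times I_n}g$. These
amplitudes are uniformly bounded. Let $Y$ be the sum of the ripples and
$\zeta:=\dt Y-\Delta Y$. By \eqref{ripple} and Lemma~\ref{prescribe} with
$N=C\eps^{-3/2}$, only the bound for $y$ remains to be shown.

\step{First estimate}
Let $\sigma_j(x):=\eps^{-3}|\nabla\chi|^2((x-x_j)/\eps)$, which has integral one. We can
write $|\nabla b|^2=\sum_j\sigma_j(x)e_j(t)$. Put $g_j(t):=\int_{\Omega_j}g(t)$. The
functions $e_j$ and $g_j$ are bounded by $C\eps^3$ and have equal integrals over every
$I_n$. Therefore
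\[
|\nabla b|^2-g=\dt r+\rho,\qquad
r:=\sum_j\sigma_j\int_0^t(e_j-g_j),\qquad\rho:=\sum_j\sigma_jg_j-g,
\]
where $|r|\le C\eps^2$ and $|\nabla r|\le C\eps$. Moreover, $\rho(t)$ is uniformly bounded
and has zero mean on every $\Omega_j$. Extend $q\in W^{1,1}(\Omega)$ to $\mathbb R^3$ and
apply Poincar\'e's inequality on the balls $B(x_j,C\eps)$. This gives
\begin{equation}\label{rho}
\Bigl|\int_\Omega\rho(t)\,q\Bigr|\le C\eps\|q\|_{W^{1,1}(\Omega)} .
\end{equation}

\step{Second estimate}
Let $v:=\tilde\ph-\ph_Q-r\ph_Q$, so that $v(0)=0$. By \eqref{conj},
\begin{align*}
\dt v-\Delta v+e^{-b}\xi-\xi_Q
={}&\bigl(\mu_Q+|\nabla b|^2+2\nabla b\cdot\nabla\bigr)(v+r\ph_Q)+\rho\,\ph_Q\\
&+2\operatorname{div}(b\nabla\ph_Q)-2b\Delta\ph_Q-r\,\dt\ph_Q+\Delta(r\ph_Q).
\end{align*}
Put $F:=1+|\dt\ph_Q|+|\Delta\ph_Q|\in L^{10}(Q)$. By \eqref{regQ} and \eqref{rho}, the
right-hand side tested by $q\in V$ is bounded by
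\[
C\int_\Omega\bigl(|v|+|\nabla v|\bigr)|q|+C\eps\int_\Omega\bigl(F|q|+|\nabla q|\bigr).
\]
There is some $C_1$ such that $v>C_1\eps$ implies $\ph>\ph_Q$, and hence
$\xi\ge0\ge\xi_Q$. For $\kappa\ge C_1\eps$, let $q_\kappa:=(e^{-C_2t}v-\kappa)^+$ and
$m(\kappa):=|\{q_\kappa>0\}|$. We test by $e^{-C_2t}q_\kappa$ with $C_2$ large. The
obstacle terms are nonnegative, and we obtain
\[
\|q_\kappa\|^2_{L^\infty(0,T;H)\cap L^2(0,T;V)}\le C\eps^2\int_{\{q_\kappa>0\}}F^2
\le C\eps^2m(\kappa)^{4/5}.
\]
The space on the left embeds into $L^{10/3}(Q)$. Hence
\[
(\kappa'-\kappa)^2m(\kappa')^{3/5}\le C\eps^2m(\kappa)^{4/5}\qquad\text{for }\kappa'>\kappa.
\]
Stampacchia's lemma \cite[Ch.~II, Lemma~B.1]{KiSt} gives $v\le C\eps$. The bound
$v\ge-C\eps$ is obtained in the same way, and $|y-v|\le C\eps$.
\end{proof}

\section{Tracking by sparse pulses}

We now drop the hypothesis \eqref{T} and assume instead:
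\begin{itemize}
\item[\bf(A5)] $\ln|\ph_Q|\in L^{18}(Q)$.
\end{itemize}
We first analyze a single pulse in rescaled variables. Here $B_R:=B(0,R)$ and
$D:=B_1\times(0,1)$.

\begin{lemma}\label{pulse}
There are absolute constants $\delta,c,C>0$ with the following property. Let $0<p\le1$
and $A:=\ln(e/p)$. There exist $Z^-,Z^+\in C_c^\infty(D)$ with
\begin{equation}\label{Zbound}
|Z^\pm|\le A,\qquad|\dt Z^\pm|+|\Delta\dt Z^\pm|\le CA^3,\qquad|\dtt Z^\pm|\le CA^5,
\end{equation}
such that the following holds, for $Z^+$ under the additional condition $p\le1/2$. Let
$R\ge2$, and let $\psi\in W^{2,1}_2(B_R\times(0,1))$ satisfy
\begin{gather}
\dt\psi-\Delta\psi+\xi=\dt Z^\pm\,\psi+f,\qquad\xi\in\partial I_{[-1,1]}(\psi),\label{cell}\\
\int_{B_R}e^{-|x|}\,|\psi(0)-p|+\|f\|_\infty+e^{-R/2}\le\delta p .\label{near}
\end{gather}
Then $P:=\dt Z^\pm\,\psi-\xi$ satisfies
\begin{equation}\label{mass}
\pm\int_DP\ge cp,\qquad
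\Bigl|\int_DPq\Bigr|\le Cp\,\sup_D\bigl(|q|+|\nabla q|\bigr)
\end{equation}
for every smooth $q$ with $\dt q+\Delta q=0$ in $D$.
\end{lemma}

\begin{proof}
For $Z^+$ we take a fixed nonzero function with
$\int_0^1\|\dt Z^+(t)\|_\infty\,dt<\ln2$. For $Z^-$, choose $\chi_0\in C_c^\infty(B_1)$ and
$\tau_0\in C_c^\infty(0,1)$ with values in $[0,1]$, $\chi_0=1$ on $B_{1/2}$ and
$\tau_0(1/2)=1$. We put
\[
Z^-(x,t):=A\,\chi_0(x)\,\tau_0(A^2t/s_0),
\]
where the absolute constant $s_0\in(0,1]$ is fixed below. Then \eqref{Zbound} holds.
Write $Z$ for either function. We have $Z\ge-1$. Moreover, the quantity
\[
\Theta:=\int_0^1\bigl(\|\nabla Z(t)\|_\infty^2+\|\Delta Z(t)\|_\infty\bigr)\,dt
\]
is at most $C$ for $Z^+$ and at most $Cs_0$ for $Z^-$. The constants in the next two
estimates do not depend on $s_0$ or $\delta\le1$.

\step{First estimate}
Suppose that $0\le v\le2$, $\nu\ge0$, and $\dt v-\Delta v+\nu\le\dt Z\,v+|f|$ in
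$B_R\times(0,1)$. Let $\omega$ be $\exp(-\sqrt{1+|x|^2})$, cut off between the radii $R-1$
and $R$. When we test by $e^{-Z}\omega$, the term with $\dt Z$ cancels:
\[
\frac d{dt}\int ve^{-Z}\omega+\int\nu e^{-Z}\omega
\le C\bigl(1+\|\nabla Z\|_\infty^2+\|\Delta Z\|_\infty\bigr)\int ve^{-Z}\omega+C\delta p .
\]
Gronwall's lemma gives
\begin{equation}\label{kato}
\sup_t\int_{B_1}e^{-Z}v+\int_De^{-Z}\nu\le C\int_{B_R}e^{-|x|}v(0)+C\delta p .
\end{equation}
By Kato's inequality, this applies to $(v,\nu)=(|\psi|,|\xi|)$ and to the negative parts
$(\psi^-,\xi^-)$. Hence
\begin{equation}\label{kato2}
\sup_t\int_{B_1}e^{-Z}|\psi|+\int_De^{-Z}|\xi|\le Cp,\qquad\int_De^{-Z}\xi^-\le C\delta p .
\end{equation}
Testing \eqref{cell} by the compactly supported function $q(1-e^{-Z})$, we find
\begin{equation}\label{formula}
\int_DPq=\int_D\psi\bigl(q\,\Delta e^{-Z}+2\nabla q\cdot\nabla e^{-Z}\bigr)
-\int_D\xi e^{-Z}q-\int_Dfq\,(1-e^{-Z}).
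\end{equation}
Together with \eqref{kato2} and $\Theta\le C$, this proves the second inequality in
\eqref{mass}.

\step{Second estimate}
Let $Z=Z^-$. From \eqref{formula} with $q=1$ and \eqref{kato2},
\[
\int_DP\le C(s_0+\delta)p-\int_De^{-Z}\xi^+ .
\]
Fix a nonzero $\eta\in C_c^\infty(B_{1/2})$ with $0\le\eta\le1$. On its support, $Z$ does
not depend on $x$, and $e^{-Z}=p/e$ at the time $t_*:=s_0/(2A^2)$. We test \eqref{cell} by
$\eta e^{-Z}$ over $(0,t_*)$ and use $\psi\le1$, \eqref{near} and \eqref{kato2}:
\[
\int_De^{-Z}\xi^+\ge\int_0^{t_*}\!\!\int\eta e^{-Z}\xi
\ge\Bigl(1-\frac1e\Bigr)p\int\eta-C(s_0+\delta)p .
\]
Thus $\int_DP\le-cp$ if $s_0$ and $\delta$ are small.

\step{Third estimate}
Let $Z=Z^+$, and let $\Psi$ be the bounded solution of $\dt\Psi-\Delta\Psi=\dt Z\,\Psi$ in
$\mathbb R^3\times(0,1)$ with $\Psi(0)=1$. Then $1/2<\Psi<2$, and $\Psi-1$ has Gaussian
decay. Since $(\dt-\Delta)\ln\Psi=|\nabla\ln\Psi|^2+\dt Z$, we have
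\[
m:=\int_D\dt Z\,\Psi=\int_{\mathbb R^3}\bigl(\Psi(1)-1\bigr)\ge\int_{\mathbb R^3}\ln\Psi(1)
=\int_0^1\!\!\int_{\mathbb R^3}|\nabla\ln\Psi|^2>0 .
\]
As $|p\Psi|<1$, the estimate \eqref{kato} applies to $(v,\nu)=(|\psi-p\Psi|,|\xi|)$. It
gives $\int_DP\ge(m-C\delta)p$, and we decrease $\delta$ if necessary.
\end{proof}

\begin{proposition}\label{up2}
Suppose that {\bf (A5)} holds. For every small $\eps>0$ there is a control such that
\[
\|y\|_2+\|\zeta\|_2\le C\eps,\qquad\|\dt\zeta\|_2\le C\eps^{-1},\qquad
\|u\|_2\le C\eps^{-3},\qquad\|u\|_\infty\le C\eps^{-4}.
\]
\end{proposition}

\begin{proof}
We use four constants $\kappa,\Lambda,L,K\ge1$, chosen in this order, and then take $\eps$
small. Until the last step, $C$ and $c$ do not depend on these constants. Choose $h$ with
\[
T/h^2\in\mathbb N,\qquad\Lambda h^5\le\eps^3\le2\Lambda h^5 .
\]
Thus $h$ is of order $\eps^{3/5}$, and $h^{5/3}\le\eps$. We put
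\[
t_n:=nh^2,\qquad t_n':=t_n+h^2/2,\qquad\eta_n:=\eps e^{Lt_n},\qquad
\phi:=(1-K\eps)\ph_Q .
\]
We define $\zeta$ successively on the intervals $[t_n,t_{n+1}]$ in such a way that
\begin{equation}\label{ind}
\|\ph(t_n)-\phi(t_n)\|_\infty\le\eta_n\qquad\text{for all }n\ge1 .
\end{equation}

On $[0,t_1]$, let $\zeta(t):=\ln(1-K\eps)\,\varsigma(t/h^2)$, where $\varsigma$ is smooth and
nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Since $\dt\zeta\le0$,
\eqref{phase} shows that $|\xi|\le C$ there. Hence
$|(\dt-\Delta)(e^{-\zeta}\ph-\ph_Q)|\le C$, and $|e^{-\zeta}\ph-\ph_Q|\le Ch^2\le\eps$ on
$[0,t_1]$. This gives \eqref{ind} for $n=1$. For $t\ge t_1$, the function $\zeta$ will be
the constant $\ln(1-K\eps)$ plus ripples and pulses. Assume \eqref{ind} for some $n\geq1$
with $t_n<T$.

\step{First step: the feedback rule}
Let $z_j$ maximize $|\ph_Q(\cdot,t_n)|$ over the closed cube of side $h/2$ centered at $x_j$,
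and put $p_j:=\ph_Q(z_j,t_n)$. Then $B(z_j,h/4)\subset E_j$. Taylor's formula and
\eqref{regQ} give $h|\nabla\ph_Q(z_j,t_n)|\le C(|p_j|+\eps)$. Consequently, for $x\in\Omega$
and $t\in[t_n,t_{n+1}]$,
\begin{equation}\label{slow}
|\ph_Q(x,t)-p_j|\le C|p_j|\,\frac{|x-z_j|}h+C\eps\Bigl(1+\frac{|x-z_j|^2}{h^2}\Bigr).
\end{equation}
The desired sign of the correction in $E_j$ is
\[
s_j:=-1\ \text{ if }\int_{E_j}(\ph-\phi)(t_n)>0,\qquad s_j:=1\ \text{ otherwise}.
\]
We call $j$ \emph{active} if $|p_j|\ge\kappa\eta_n$. For active $j$, put
\[
A_j:=\ln(e/|p_j|)\le C|\ln\eps|,\qquad\eps_j:=\eps A_j^2,\qquad
D_j:=B(z_j,\eps_j)\times(t_n',t_n'+\eps_j^2).
\]
Note that $\eps_j/h\le\eps^{1/3}$ for small $\eps$. We do nothing in inactive cubes. In an
active cube we act as follows, with $Z^\pm$ taken from Lemma~\ref{pulse} for $p=|p_j|$.
\begin{itemize}
\item[(a)] If $s_jp_j<0$, we add the pulse
$Z^-\bigl((x-z_j)/\eps_j,(t-t_n')/\eps_j^2\bigr)$ to $\zeta$.
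\item[(b)] If $s_jp_j>0$ and $|p_j|\le1/2$, we do the same with $Z^+$.
\item[(c)] If $s_jp_j>0$ and $|p_j|>1/2$, we use a space-time grid with steps $\eps$ and
$\eps^2$. In each of its cells contained in $B(z_j,h/4)\times(t_n+h^2/4,t_n')$, we place a
ripple $Y$ of amplitude $\Lambda^{1/2}$ and add $\dt Y-\Delta Y$ to $\zeta$.
\end{itemize}
Let $b$ be the time derivative of the sum of the ripples. By \eqref{ripple},
$|b|\le C_0\Lambda^{1/2}\eps$ and $|\nabla b|\le C_0\Lambda^{1/2}$. Put $\tilde\ph:=e^{-b}\ph$
and $v:=\tilde\ph-\phi$. We choose $K:=2e^{LT}+C_0\Lambda^{1/2}+1$.

\step{Second step: the first half of the interval}
Let $t\le t_n'$. As long as $|\ph|<1$, \eqref{conj} gives
\[
|\dt v-\Delta v-2\nabla b\cdot\nabla v|\le C\Lambda .
\]
By the maximum principle, $|v|\le\eta_n+C\Lambda h^2\le2\eta_n$. Hence
$|\ph|\le e^{\|b\|_\infty}(1-K\eps+2\eta_n)<1$ by the choice of $K$. By continuity, there is
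no contact on $[t_n,t_n']$, and these bounds hold on the whole of that interval.

Let $m$ be the maximum of $|\nabla v|$ for $t_n+h^2/4\le t\le t_n'$. Duhamel's formula and
\eqref{analytic} give $m\le C\eta_n/h+Ch(\Lambda+\Lambda^{1/2}m)$. Thus $m\le1$ for small
$\eps$, and $|\nabla\tilde\ph|\le C$ on the support of the ripples. By \eqref{slow}, we also
have $s_j\ph_Q\ge1/4$ and $s_j\tilde\ph\ge1/4$ there, since $\nabla\ph_Q$ is bounded and
$|p_j|>1/2$.

\step{Third step: the error equation}
On $[t_n,t_{n+1}]$ we have $\dt v-\Delta v=\sum_jP_j+F$, where the sum runs over the active
$j$, and
\[
P_j:=(\dt\zeta\,\ph-\xi)\one_{D_j}\ \text{ in cases (a), (b)},\qquad
P_j:=|\nabla b|^2\,\tilde\ph\,\one_{E_j}\ \text{ in case (c)}.
\]
The remainder $F$ consists of
$\mu_Q\tilde\ph+2\nabla b\cdot\nabla\tilde\ph-(\dt-\Delta)\phi$ and of $-\xi$ outside the
sets $D_j$ that carry a pulse. By {\bf (A4)}, \eqref{phase} and the second step,
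\begin{equation}\label{F}
|F|\le C\Lambda^{1/2}|\ph_Q|+C|v| .
\end{equation}
For ripples, $|P_j|\le C\Lambda$. For pulses, \eqref{Zbound} gives $|P_j|\le C\eps^{-2}$, so
that $\|P_j\|_1\le C\eps^3A_j^{10}$. Let $G*$ denote the Duhamel integral starting from
$t_n$. Then
\begin{equation}\label{crude}
|v|\le2\eta_n+\sum_{\text{pulses}}G*|P_j|\qquad\text{on }[t_n,t_{n+1}].
\end{equation}
At the time $t_{n+1}$, the last sum is at most $C\eps^3h^{-3}|\ln\eps|^{10}\le\eps$, by
\eqref{gauss}. By the semigroup property, $e^{(t_{n+1}-t)\Delta}|v(t)|\le3\eta_n$ for all
$t\in[t_n,t_{n+1}]$.

Now fix a point $x\in\Omega_i$, and put
\[
\pi:=|p_i|+\eta_n,\qquad\gamma_j:=\exp\bigl(-c|x-z_j|^2/h^2\bigr),\qquad
I_j:=(G*P_j)(x,t_{n+1}),
\]
with $c$ small. From \eqref{slow}, \eqref{F} and \eqref{gauss} we obtain
\begin{equation}\label{noise}
|(G*F)(x,t_{n+1})|\le C\Lambda^{1/2}h^2\pi,\qquad\sum_j|p_j|\,\gamma_j^{1/2}\le C\pi .
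\end{equation}

\step{Fourth step: the effect of one cube}
We claim that every active $j$ satisfies
\begin{equation}\label{effect}
|I_j|\le C\Lambda h^2|\ln\eps|^6|p_j|\gamma_j,\qquad
s_jI_j\ge c\Lambda h^2|p_j|\,\one_{\{j=i\}}-h^2|p_j|\gamma_j .
\end{equation}
In case (c), $s_jP_j\ge0$ and $\|P_j\|_1\asymp\Lambda h^5$. So \eqref{effect} follows from
\eqref{gauss}.

In cases (a) and (b), we apply Lemma~\ref{pulse} to
\[
\psi(x',t):=\operatorname{sign}(p_j)\,\ph(z_j+\eps_jx',t_n'+\eps_j^2t),\qquad R:=h/(4\eps_j).
\]
Here $|f|\le C\eps_j^2$. By the second step and \eqref{slow}, the left-hand side of
\eqref{near} is at most
\[
C\eta_n+C(K\eps+\eps_j/h)|p_j|+C\eps_j^2+e^{-R/2}.
\]
Since $|p_j|\ge\kappa\eta_n\ge\kappa\eps$, this is at most $\delta|p_j|$ if we fix $\kappa$
large and take $\eps$ small.

The function $q(x',t):=G(t_{n+1}-t,x,x')$ solves the backward heat equation. By
\eqref{gauss} and interior estimates,
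\[
q+h|\nabla q|+h^2|\dt q|\le Ch^{-3}\gamma_j\quad\text{in }D_j .
\]
We write $q=q_0+(q-q_0)$ with $q_0:=q(z_j,t_n')$ and apply \eqref{mass} after rescaling:
\[
I_j=s_j\,\eps_j^3|p_j|\,\bigl(m_jq_0+r_j\bigr),\qquad c\le m_j\le C,\qquad
|r_j|\le C\,\frac{\eps_j}h\,h^{-3}\gamma_j .
\]
We have $\eps_j^3h^{-3}\asymp\Lambda h^2A_j^6$, and $q_0\ge ch^{-3}$ if $j=i$. This proves
\eqref{effect} for small $\eps$.

\step{Fifth step: the induction}
Duhamel's formula reads
\[
v(x,t_{n+1})=\bigl(e^{h^2\Delta}v(t_n)\bigr)(x)+\sum_jI_j+(G*F)(x,t_{n+1}).
\]
Let $N:=|\ln\eps|^{1/4}$, and call $j$ \emph{close} if $|x-z_j|\le Nh$. In particular, $i$ is
close.

Suppose first that $\int_{E_j}v(t_n)\le0$ for some close $j$. As $\eta_n-v(t_n)\ge0$, the
lower bound in \eqref{gauss} gives
\[
\bigl(e^{h^2\Delta}v(t_n)\bigr)(x)
\le\eta_n-\int_{E_j}G(h^2,x,\cdot)\bigl(\eta_n-v(t_n)\bigr)\le\eta_n-c\,\eps\,e^{-CN^2}.
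\]
By \eqref{noise} and \eqref{effect}, the other terms add up to at most
$C\Lambda h^2|\ln\eps|^6$. For small $\eps$ this is less than $c\,\eps e^{-CN^2}$, because
$h^2\le\eps^{6/5}$. Hence $v(x,t_{n+1})\le\eta_n$.

Otherwise, $s_j=-1$ for all close $j$. The indices that are not close contribute at most
$C\Lambda h^2|\ln\eps|^6e^{-cN^2/2}\pi\le h^2\pi$. So \eqref{noise} and \eqref{effect} yield
\[
v(x,t_{n+1})\le\eta_n+C\Lambda^{1/2}h^2\pi-c\Lambda h^2|p_i|\,\one_{\{i\text{ is active}\}} .
\]
If $i$ is active, then $\pi\le2|p_i|$. We fix $\Lambda$ so large that the right-hand side is
then at most $\eta_n$. If $i$ is inactive, then $\pi\le(1+\kappa)\eta_n$. With
$L:=C\Lambda^{1/2}(1+\kappa)$, the right-hand side is at most
$(1+Lh^2)\eta_n\le\eta_{n+1}$.

The bound $v(x,t_{n+1})\ge-\eta_{n+1}$ follows by the same argument with the signs reversed.
Since $b(t_{n+1})=0$, this proves \eqref{ind} for $n+1$.

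\step{Sixth step: the final estimates}
From now on, $C$ may depend on $\kappa,\Lambda,L,K$. For active $j$, \eqref{slow} gives
$|\ph_Q|\le C|p_j|$ on $\Omega_j\times(t_n,t_{n+1})$. Hence
$A_j\le C+\bigl|\ln|\ph_Q|\bigr|$ there. Summing over all pulses in all time intervals, we
obtain from {\bf (A5)} that
\begin{equation}\label{count}
\sum A_j^{18}\le Ch^{-5}\le C\eps^{-3}.
\end{equation}
We use \eqref{crude} on $\Omega_i\times(t_n,t_{n+1})$. The pulses with $j\ne i$ are at distance
at least $h/8$ from $\Omega_i$, so together they contribute at most
$C\eps^3h^{-3}|\ln\eps|^{10}\le\eps$. If $E_i$ carries a pulse, then for $t>t_n'$
\[
G*|P_i|\le C\eps^{-2}\eps_i^5\bigl(|x-z_i|^2+t-t_n'+\eps_i^2\bigr)^{-3/2}.
\]
In three dimensions,
\begin{equation}\label{transient}
\int_0^\infty\!\!\int_{\mathbb R^3}\bigl(|x|^2+t+\eps_i^2\bigr)^{-3}\,dx\,dt=C\eps_i^{-1}.
\end{equation}
So this pulse contributes at most $C\eps^5A_i^{18}$ to the integral of $v^2$. Since
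$|y-v|\le C\eps$, \eqref{count} gives $\|y\|_2^2\le C\eps^2$.

By \eqref{Zbound} and the choice of $\eps_j$, on each set $D_j$ that carries a pulse we have
\[
|\zeta|\le CA_j,\qquad|\dt\zeta|\le C\eps^{-2},\qquad
|\dtt\zeta|+|\Delta\dt\zeta|\le C\eps^{-4}.
\]
Also $\sum A_j^2|D_j|\le C\eps^2$ by \eqref{count}. Elsewhere, the three quantities are bounded
by $C\eps$, $C\eps^{-1}$ and $C\eps^{-3}$, respectively. The remaining assertions now follow
from Lemma~\ref{prescribe} with $N=C\eps^{-2}$.
\end{proof}

\section{The optimal value and the role of the obstacle}

Let $M_0\ge1$ be a bound for the control that Lemma~\ref{prescribe} associates with $\zeta=0$.
We can now state the main result.

\begin{theorem}\label{main}
Assume {\bf (A1)}--{\bf (A4)}. The following estimates hold uniformly for $k_5,\ell\in[0,1]$
and $M\in[M_0,\infty]$.
\begin{itemize}
\item[\rm(i)] If $\ph_Q=\ph^*$, then $\Val(k_5,\ell,M)\le C\ell$.
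\item[\rm(ii)] If $\ph_Q\ne\ph^*$ and \eqref{T} holds, then
\[
\Val(k_5,\ell,M)\asymp k_5^{1/2}+\ell^{1/4}+M^{-2/3}.
\]
\item[\rm(iii)] If \eqref{T} fails and {\bf (A5)} holds, then
\[
\Val(k_5,\ell,M)\asymp k_5^{1/2}+\ell^{1/4}+M^{-1/2}.
\]
The lower bound does not require {\bf (A5)}.
\end{itemize}
\end{theorem}

\begin{proof}
The choice $\zeta=0$ proves (i), and it shows that $\Val\le C$ in all cases. The lower bounds
are Propositions~\ref{low1} and~\ref{low2}. For the upper bounds, we may therefore assume that
the right-hand sides are small. The controls of Propositions~\ref{up1} and~\ref{up2} satisfy
\[
\J(u)\le C\bigl(\eps^2+k_5\eps^{-2}+\ell\eps^{-6}\bigr).
\]
They are admissible if $\eps^2\ge CM^{-2/3}$ and $\eps^2\ge CM^{-1/2}$, respectively. We take
$\eps^2$ comparable with a large multiple of the asserted right-hand side. If that side
vanishes, we let $\eps\to0$.
\end{proof}

We will use a positivity property. By \eqref{s2}, the function $\alpha\dt w+\beta w$ solves a
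heat equation with right-hand side in $L^2(Q)$. It thus belongs to
$W^{2,1}_2(Q)\subset L^{10}(Q)$, and so $\mu\in L^{10}(Q)$. By \eqref{phase}, $\ph$ solves a
linear heat equation with a potential in $L^{10}(Q)$. If $\ph_0\ge0$ and $\ph_0\not\equiv0$, the
maximum principle and Harnack's inequality \cite{AS} show that $\ph$ is continuous and positive
in $Q$.

\begin{corollary}\label{cor}
{\rm(i)} Under {\bf (A1)}--{\bf (A4)}, the pair $(\ph_Q,w_Q)$ is a uniform limit of states
$(\ph,w)$ with controls in $L^\infty(Q)$ if and only if \eqref{T} holds.

\noindent{\rm(ii)} Assume {\bf (A1)}, {\bf (A2)}, and $\ph_0>0$ in $\overline\Omega$. Then the
closure of the set of these states in $L^2(Q)\times L^2(Q)$ is
$\{v\in L^2(Q):0\le v\le1\}\times L^2(Q)$.
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{up1} and Lemma~\ref{entropy}. In (ii), all states lie in
the indicated set. Conversely, every pair in this set is an $L^2$ limit of smooth pairs that are
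constant near $\Gamma$ and whose first component has values in a compact subset of $(0,1)$. By a
cutoff in time, we join such a pair to $(\ph_0,w_0+tv_0)$ on a short initial interval. The
resulting targets satisfy {\bf (A3)}--{\bf (A5)}, and Proposition~\ref{up2} applies.
\end{proof}

Our last result shows that the contact with the obstacle in Section~5 cannot be avoided. Its
proof adapts Moser's logarithmic estimate \cite{Mos}.

\begin{theorem}\label{contact}
Assume {\bf (A1)}--{\bf (A4)} and $\ph_0\ge0$. Let $(\ph_n,w_n,\xi_n)$ be states with controls in
$L^\infty(Q)$ such that $(\ph_n,w_n)\to(\ph_Q,w_Q)$ in $L^2(Q)\times L^2(Q)$. Then
\begin{equation}\label{ximass}
\liminf_{n\to\infty}\int_O\xi_n\ge\lambda\int_O(\theta_Q-\dt w_Q)^+
\qquad\text{for every open }O\subset Q^\circ .
\end{equation}
If \eqref{T} fails, then moreover $\operatorname{ess\,inf}_Q\dt w_n\to-\infty$.
\end{theorem}

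\begin{proof}
If $\ph_0\equiv0$, then $Q^\circ$ is empty. Otherwise $\ph_n$ and $\ph_Q$ are positive in $Q$, and
$\xi_n\ge0$. Passing to a subsequence, we may assume that $\int_O\xi_n$ converges to its lower
limit and that this limit is finite. The functions $v_n:=\ln(\ph_n/\ph_Q)$ tend to zero in measure
and satisfy
\begin{equation}\label{log}
\dt(v_n-\zeta_n)-\Delta v_n=|\nabla v_n|^2+2\nabla\ln\ph_Q\cdot\nabla v_n-\xi_n-g\quad\text{in }O .
\end{equation}

Take a cylinder $B(x_0,r)\times(t_0,t_1)$ with closure in $O$. Let $\eta$ be the multiple of
$(r^2-|x-x_0|^2)_+^2$ with integral one, and put
\[
d_n(t):=\int\eta|\nabla v_n|^2,\qquad
f_n(t):=\int\eta(v_n-\zeta_n)+\int_{t_0}^t\!\int\eta\,\xi_n+C_1t .
\]
Since $|\nabla\eta|^2\le C\eta$, equation \eqref{log} gives $f_n'\ge1+d_n/2$ for $C_1$ large. We
also have the weighted Poincar\'e inequality \cite[Lemma~3]{Mos}
\[
\int\eta\,\Bigl|v_n-\int\eta v_n\Bigr|^2\le Cd_n .
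\]
Let $S_n$ be the set of times in $(t_0,t_1)$ at which $\|\zeta_n(t)\|_2\le1$ and
$\int_{\{|v_n(t)|\le1\}}\eta\ge1/2$. Its complement has measure tending to zero. On $S_n$, the
Poincar\'e inequality gives $f_n^2\le C(1+d_n)\le Cf_n'$. As $f_n$ is increasing, integration of
$(1/f_n)'$ shows that
\[
|f_n(t)|\,\min\bigl\{|S_n\cap(t_0,t)|,\ |S_n\cap(t,t_1)|\bigr\}\le C .
\]
Hence $f_n$ and $\int d_n\,dt$ are bounded on compact subintervals of $(t_0,t_1)$.

It follows that $v_n$ and $\nabla v_n$ are bounded in $L^2_{\rm loc}(O)$, so both tend weakly to
zero. We test \eqref{log} by $\rho\in C_c^\infty(O)$ with $0\le\rho\le1$ and drop the term
$|\nabla v_n|^2$. This gives $\lim\int_O\xi_n\ge-\int_Og\rho$. Taking the supremum over $\rho$
proves \eqref{ximass}.

Finally, suppose that \eqref{T} fails. Choose $O$ with compact closure in $Q^\circ$ such that the
right-hand side of \eqref{ximass} is positive. The measure of $O\cap\{\ph_n=1\}$ tends to zero,
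while $\xi_n=\lambda(2\theta_c-\dt w_n)\one_{\{\ph_n=1\}}$. This proves the last assertion.
\end{proof}

\begin{remark}
(i) If $M<\infty$ and $|\ph_0|<1$ in $\overline\Omega$, minimizers of {\bf (CP)} exist by
\cite[Cor.~4.2]{CGSS}. In case (iii) of Theorem~\ref{main}, with $\ph_0\ge0$,
Theorem~\ref{contact} applies to them as $k_5,\ell\to0$ and $M\to\infty$. In particular, the optimal
absolute temperature eventually takes negative values. Its positivity therefore has to be imposed as
a state constraint if {\bf (CP)} is to be used in this regime. We have not studied the constrained
problem.

\noindent(ii) Theorem~\ref{main} gives the order of the optimal value, not its leading constant. We
do not know whether {\bf (A5)} can be omitted. In two dimensions the integral corresponding to
\eqref{transient} diverges logarithmically, and we do not claim Theorem~\ref{main}(iii) there.
\end{remark}

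\begin{thebibliography}{99}\small

\bibitem{ABDK} F. Ammar Khodja, A. Benabdallah, C. Dupaix, I. Kostin, Controllability to the
trajectories of phase-field models by one control force, \emph{SIAM J. Control Optim.} {\bf42}
(2003), 1661--1680.

\bibitem{AS} D. G. Aronson, J. Serrin, Local behavior of solutions of quasilinear parabolic
equations, \emph{Arch. Rational Mech. Anal.} {\bf25} (1967), 81--122.

\bibitem{BS} M. Brokate, J. Sprekels, \emph{Hysteresis and Phase Transitions}, Springer, 1996.

\bibitem{Cag} G. Caginalp, An analysis of a phase field model of a free boundary,
\emph{Arch. Rational Mech. Anal.} {\bf92} (1986), 205--245.

\bibitem{CFK} P. Cannarsa, G. Floridia, A. Y. Khapalov, Multiplicative controllability for
semilinear reaction-diffusion equations with finitely many changes of sign,
\emph{J. Math. Pures Appl.} {\bf108} (2017), 425--458.

\bibitem{CK} M. Choulli, L. Kayser, Gaussian lower bound for the Neumann Green function of a
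general parabolic operator, \emph{Positivity} {\bf19} (2015), 625--646.

\bibitem{CiMu} D. Cioranescu, F. Murat, A strange term coming from nowhere, in: \emph{Topics in
the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 45--93.

\bibitem{CGSS} P. Colli, G. Gilardi, A. Signori, J. Sprekels, Optimal control of a nonconserved
phase field model of Caginalp type with thermal memory and double obstacle potential,
arXiv:2207.00375.

\bibitem{CM} P. Colli, D. Manini, Sliding mode control for a generalization of the Caginalp
phase-field system, arXiv:1911.01481.

\bibitem{CSS} P. Colli, A. Signori, J. Sprekels, Analysis and optimal control theory for a phase
field model of Caginalp type with thermal memory, arXiv:2107.09565.

\bibitem{Dav} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DN} A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear
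Schr\"odinger equation, arXiv:2101.12103.

\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat
equation: global approximate controllability and exact controllability to trajectories,
arXiv:2407.10521.

\bibitem{GP} M. Gonz\'alez-Burgos, R. P\'erez-Garc\'{\i}a, Controllability of some coupled parabolic
systems by one control force, \emph{C. R. Math. Acad. Sci. Paris} {\bf340} (2005), 125--130.

\bibitem{GN} A. E. Green, P. M. Naghdi, A re-examination of the basic postulates of thermomechanics,
\emph{Proc. Roy. Soc. London Ser. A} {\bf432} (1991), 171--194.

\bibitem{KiSt} D. Kinderlehrer, G. Stampacchia, \emph{An Introduction to Variational Inequalities and
Their Applications}, Academic Press, 1980.

\bibitem{KS} H. Kwakernaak, R. Sivan, The maximally achievable accuracy of linear optimal regulators
and linear optimal filters, \emph{IEEE Trans. Automat. Control} {\bf17} (1972), 79--86.

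\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov, N. N. Ural'ceva, \emph{Linear and Quasilinear
Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{Liu} W. Liu, An approximation algorithm for nonholonomic systems,
\emph{SIAM J. Control Optim.} {\bf35} (1997), 1328--1365.

\bibitem{Lun} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems},
Birkh\"auser, 1995.

\bibitem{Mos} J. Moser, A Harnack inequality for parabolic differential equations,
\emph{Comm. Pure Appl. Math.} {\bf17} (1964), 101--134.

\bibitem{SBKM} M. M. Seron, J. H. Braslavsky, P. V. Kokotovi\'c, D. Q. Mayne, Feedback limitations in
nonlinear systems: from Bode integrals to cheap control, \emph{IEEE Trans. Automat. Control} {\bf44}
(1999), 829--833.

\end{thebibliography}
\end{document}
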